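# Coresets Are Nearly Optimal Summaries of Weighted Data for Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian coreset replaces a dataset with a small weighted subset that has almost the same posterior. Synthetic data, variational approximations and approximate sufficient statistics look far more flexible, but we prove that this flexibility buys little. Consider any model and prior such that, under every reweighting of the $N$ observations, each log-likelihood term has posterior mean absolute value at most $B$. Suppose some $b$-bit summary recovers the posterior of every real-valued reweighting to Hellinger distance of order $\varepsilon/\log^{5/2}(NB/\varepsilon)$. Then $O(b)$ weighted observations achieve forward KL divergence and log-evidence error at most $\varepsilon^2$. Consequently, the worst-case coreset size over reweightings equals the metric entropy of the reweighted posteriors, up to logarithmic factors in size and accuracy. One algorithm attains the bound without knowing the summary. No smoothness, log-concavity, posterior concentration or generative assumption on the data is needed.

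## 1. Introduction

Large datasets are often redundant, and scalable Bayesian methods try to exploit this. Huggins, Campbell and Broderick [7] proposed doing so by running an unmodified inference algorithm on a weighted subset of the data, called a *coreset*. They constructed coresets for logistic regression on a bounded parameter set. They also suggested that a coreset plays the role of an approximate sufficient statistic, and that the approach should extend to other models.

How far it extends has remained unclear. For logistic regression on all of $\mathbb R^D$, uniform relative approximation of the log-likelihood can require almost every observation [13]. Under standard regularity conditions, importance-sampled coresets need a constant fraction of the data to keep the KL divergence bounded [3]. Optimizing the weights [4] does better, but the guarantees need structure. They assume a finite-dimensional span of log-likelihoods, or smoothness and posterior concentration [14], or subexponentiality and an alignment condition [3]. Other work drops the requirement that the summary be a subset, using polynomial statistics [8] or synthetic observations [12] instead. This leaves a basic question: *if the data can be compressed for Bayesian inference by any method at all, can it be compressed to a coreset?*

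We show that the answer is yes, provided the competing method handles weighted data and is more accurate by a polylogarithmic factor. Under a single moment bound, which enters only through its logarithm, a summary of $b$ bits implies a coreset of $O(b)$ points. The constant is universal, so it does not depend on the dimension, the dataset size or the model. Since a coreset is itself a short summary, this characterizes when small coresets exist. It also turns lower bounds for coresets into lower bounds for all summaries of weighted data.

The starting point is the partial coloring method of Beck [1]. If there are few distinguishable outcomes, then two very different weightings have the same outcome, and their difference can be used to delete many points. Discrepancy arguments have been used to build coresets [9] and to prove space lower bounds for range counting [17]. A related characterization is known for sparsifying constraint satisfaction problems [2]. In those settings the approximated quantities are linear in the weights.

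Posteriors are not linear in the weights. The difference of two weightings with similar posteriors is controlled only where those posteriors have mass, and adding it to a third weighting can create a new dominant mode. Our main technical contribution is a partial coloring lemma for exponential families, proved by expanding volume in the space of mean parameters. To make it algorithmic we borrow the random linear objective of Eldan and Singh [6] and the multiplicative update of Reis and Rothvoss [15].

The paper is theoretical and reports no experiments. Proofs are in the appendices.

## 2. Problem Setting

Let $\pi_0$ be a prior on a measurable space $\Theta$, and let $\ell_n:\Theta\to\mathbb R$ be the log-likelihood of observation $n$. Write $\ell=(\ell_1,\dots,\ell_N)$. The *reweightings* of the data form the simplex
$$\Delta=\Big\{w\in[0,\infty)^N:\ \sum_n w_n=N\Big\}.$$
Each has a log-evidence and a posterior,
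$$A(w)=\ln\int e^{w\cdot\ell}\,d\pi_0,\qquad d\pi_w=e^{w\cdot\ell-A(w)}\,d\pi_0 .$$

**Assumption 2.1.** There is $B\ge1$ such that $A(w)<\infty$ and $\mathbb E_{\pi_w}|\ell_n|\le B$ for all $w\in\Delta$ and all $n$.

We make this assumption throughout. In logistic regression, $\ell_n(\theta)=-\ln(1+e^{-Y_nX_n\cdot\theta})$. For any prior on the Euclidean ball $\mathbb B_R$ one can then take $B=1+R\max_n\|X_n\|_2$. Unbounded parameter spaces are also allowed (see Corollary 3.9).

Fix a target weighting $v\in\Delta$ and write $\pi=\pi_v$. The ordinary posterior has $v=(1,\dots,1)$. For $\varepsilon\in(0,1]$, call $w\in\Delta$ a *posterior $\varepsilon$-coreset for $v$* if
$$\mathrm{KL}(\pi\,\|\,\pi_w)\le\varepsilon^2\qquad\text{and}\qquad |A(w)-A(v)|\le\varepsilon^2 .$$
Its *size* is its number of nonzero entries.

We use the Hellinger distance $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies $h^2\le\mathrm{KL}$. Let $H(\delta)$ be the natural logarithm of the number of closed Hellinger balls of radius $\delta$, with arbitrary centers, needed to cover $\{\pi_w:w\in\Delta\}$. Let $H_\varepsilon(\delta)\le H(\delta)$ be the same quantity for the local family
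$$\mathcal P_\varepsilon=\{\pi_w:\ w\in\Delta,\ \mathrm{KL}(\pi\|\pi_w)\le\varepsilon^2\}.$$
Finally, set
$$L=\lceil\ln(3NB/\varepsilon)\rceil,\qquad \delta_\varepsilon=c\,\varepsilon/L^{5/2}.$$
Here $c>0$ is a small universal constant fixed in Appendix B. The constants $C$, $C_0$ and $c_i$ are also universal.

## 3. Coresets from Arbitrary Summaries

### 3.1. Coreset Construction

Suppose $w$ has support $I$. For $u\in[-1,1]^I$, let $w^{\pm u}$ have entries $w_n(1\pm u_n)$ on $I$ and zero elsewhere. We look for a long vector $u$ such that $w^{+u}$ and $w^{-u}$ have nearly the same posterior. The Hellinger affinity of these two posteriors is exactly $e^{-F_w(u)/2}$, where
$$F_w(u)=A(w^{+u})+A(w^{-u})-2A(w).$$
Since $F_w$ is convex, the search is a convex program.

> **Algorithm 1.** Construction of a posterior coreset
>
> **Require:** target weights $v$, tolerance $\varepsilon$, moment bound $B$.
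>
> 1. Set $T=\lceil C_0L^2\rceil$, $\eta=\varepsilon^2/(8T)$ and $\tau=\varepsilon^2/(8NB)$.
> 2. Set $w\leftarrow\mathrm{Prune}(v)$. Prune zeroes every weight below $\tau$ and adds the removed mass to a largest weight.
> 3. Repeat $T$ times:
>    - Let $I$ be the support of $w$. Let $\mathcal K$ be the set of $u\in[-1,1]^I$ satisfying $F_w(u)\le\eta$ and
>    $$\sum_n u_n=\sum_n w_nu_n=\sum_n w_nu_n\mathbb E_{\pi}\ell_n=\sum_n w_nu_n\mathbb E_{\pi_w}\ell_n=0.\tag{3.1}$$
>    - Draw a standard Gaussian vector $g\in\mathbb R^I$, and let $u$ maximize $g\cdot u$ over $\mathcal K$.
>    - Set $w\leftarrow\mathrm{Prune}(w^{+u})$.
> 4. Return $w$.

The constraints keep every iterate accurate. The difficulty is to show that they leave room to move.

**Lemma 3.1.** *In any round, let $K=|I|$ and suppose $K\ge160H_\varepsilon(\delta_\varepsilon)+16$. Then every subspace of $\mathbb R^I$ of codimension at most $K/2$ contains a point of $\mathcal K$ with at least $K/16$ coordinates equal to $\pm1$.*

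The lemma implies that $\mathcal K$ is wide in a random direction. The algorithm therefore makes progress until the support size is comparable to the entropy.

**Theorem 3.2.** *Under Assumption 2.1, for every $v\in\Delta$ and $\varepsilon\in(0,1]$, Algorithm 1 returns a posterior $\varepsilon$-coreset for $v$. With probability at least $1-\varepsilon/(3N)$, its size is at most*
$$C\big(1+H_\varepsilon(\delta_\varepsilon)\big).$$

**Remark 3.3.** The algorithm uses neither a cover nor the value of the entropy. Appendix B shows that it can be implemented with $\mathrm{poly}(N,B,1/\varepsilon)$ evaluations of $A(w)$ and $\mathbb E_{\pi_w}\ell$ to inverse-polynomial accuracy. For logistic regression with a standard Gaussian prior, log-concave sampling and integration [11] supply these in time polynomial in $N$, $D$, $\max_n\|X_n\|_2$ and $1/\varepsilon$. We do not claim that the construction is cheaper than inference on the full data.

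### 3.2. Lower Bounds

Let $M^*(\varepsilon)$ be the least $M$ such that every $v\in\Delta$ has a posterior $\varepsilon$-coreset of size at most $M$. Entropy controls this quantity from both sides.

**Theorem 3.4.** *Under Assumption 2.1, for every $\varepsilon\in(0,1]$,*
$$\frac{H(2\varepsilon)}{3L}\ \le\ M^*(\varepsilon)\ \le\ C\big(1+H(c\,\varepsilon/L^{5/2})\big).$$

To compare coresets with other methods, define a *$b$-bit summary with accuracy $\delta$* as follows. An encoder maps each $w\in\Delta$ to $b$ bits, and a decoder maps the bits to a distribution on $\Theta$. For each $w$, the decoded distribution must lie within Hellinger distance $\delta$ of $\pi_w$ with probability at least $1/2$. The two parties may share randomness and use unlimited computation. The decoder may even know the model and all $N$ observations, lacking only the weights.

**Corollary 3.5.** *If there is a $b$-bit summary with accuracy $\delta_\varepsilon/2$, then $M^*(\varepsilon)\le C(b+2)$. For each $v$, Algorithm 1 attains this size with the probability stated in Theorem 3.2.*

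The summary must handle fractional weights. Accuracy on all subsets and multisets of the data is not enough.

**Proposition 3.6.** *For each $N$ there is a model satisfying Assumption 2.1 with $B=3N(N+1)$ such that:*

1. *every nonnegative integer weighting has a posterior within Hellinger distance $e^{-N}$ of one of $N+1$ fixed distributions;*
2. *every $w\in\Delta$ with a zero entry has a posterior at total variation distance at least $0.9$ from the unweighted posterior.*

### 3.3. Comparisons with Specific Summaries

We first consider synthetic datasets, also called pseudocoresets. In a Gaussian location model, one synthetic point can replace a number of real points that grows with the dimension [12]. For logistic regression in the setting of [7], the saving is at most a factor of $D$, up to logarithms in size and accuracy.

**Corollary 3.7.** *Consider logistic regression with any prior on $\mathbb B_R\subset\mathbb R^D$, where $R\ge1$. Suppose each $\pi_w$, $w\in\Delta$, is within Hellinger distance $\delta_\varepsilon/2$ of the posterior of $m\ge1$ nonnegatively weighted synthetic observations. Let $\Lambda\ge N$ bound the total synthetic weight and the norms of all real and synthetic covariates. Then*
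$$M^*(\varepsilon)=O\big(mD\ln(3\Lambda RD/\varepsilon)\big).$$

Next we consider Laplace and Gaussian variational approximations. Here the local entropy gives a sharper bound than counting bits would.

**Corollary 3.8.** *Let $\Theta=\mathbb R^D$ and $\varepsilon\le1/4$. Suppose every member of $\mathcal P_\varepsilon$ is within Hellinger distance $\delta_\varepsilon/2$ of a nondegenerate Gaussian. Then $v$ has a posterior $\varepsilon$-coreset of size $O(D^2\ln L)$.*

Theorem 3.2 measures the complexity of posteriors rather than of likelihoods. It therefore applies even where the lower bounds of [7, 13] obstruct uniform approximation of the log-likelihood. The next result illustrates this, with no attempt to optimize the exponent.

**Corollary 3.9.** *Consider logistic regression on $\Theta=\mathbb R^D$ with any data satisfying $\|X_n\|_2\le\Lambda$, where $\Lambda\ge1$. Let the prior be standard Gaussian, or spike-and-slab with point-mass spikes at zero and standard Gaussian slabs. Then, for a constant $C_D$ depending only on $D$,*
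$$M^*(\varepsilon)\le C_D\big(\varepsilon^{-1}\ln^{5/2}(3N\Lambda/\varepsilon)\big)^{2D+1}.$$

### 3.4. Streaming and Parallel Settings

The final memory state of a streaming algorithm is a summary, and so is the message that a worker sends to a coordinator. Suppose such a method accepts real weights and recovers the posterior with accuracy $\delta_\varepsilon/2$. By Corollary 3.5 it must use at least $M^*(\varepsilon)/C-2$ bits. To prove a memory or communication lower bound for such methods, it is therefore enough to exhibit one dataset with no small coreset.

The coresets from Algorithm 1 depend on the prior, and we do not claim that they can be merged. It remains open whether the factor $L^{5/2}$ in accuracy can be replaced by a constant, and whether a similar characterization holds for the reverse KL divergence.

## Appendix A. Evidence and Divergence

For $w\in\Delta$, convexity gives $e^{w\cdot\ell}\le\sum_me^{N\ell_m}$. By Assumption 2.1 at the vertices of $\Delta$, each function $(1+|\ell_n|)e^{N\ell_m}$ is $\pi_0$-integrable. Dominated convergence then shows that $A(w)$, $\mathbb E_{\pi_w}\ell$ and $\pi_w$ (in Hellinger distance) are continuous on $\Delta$. It also shows that $A$ has gradient $\mathbb E_{\pi_w}\ell$ along $\Delta$. Hence, for $w,w'\in\Delta$,
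$$|A(w')-A(w)|\le B\|w'-w\|_1,\tag{A.1}$$
$$\mathrm{KL}(\pi_w\|\pi_{w'})=A(w')-A(w)-(w'-w)\cdot\mathbb E_{\pi_w}\ell\ \le\ 2B\|w'-w\|_1.\tag{A.2}$$

The next lemma extracts a common part from several nearby distributions.

**Lemma A.1.** *Let $P_1,\dots,P_m,\rho$ be probability measures with $h(P_i,\rho)\le\gamma$ for all $i$, where $500m\gamma^2\le1$. Then there is a probability measure $\rho'$ such that, for every $i$,*
$$\rho'\le2P_i\qquad\text{and}\qquad \mathrm{KL}(2P_i-\rho'\,\|\,P_i)\le500m\gamma^2.$$

*Proof.* Use densities with respect to a common dominating measure. Where $p_i<2\rho/3$, we have $(\sqrt\rho-\sqrt{p_i})^2\ge\rho/30$. So the union of these $m$ sets has $\rho$-mass $\beta\le30m\gamma^2\le1/4$.

Let $\rho'$ be $\rho$ conditioned on the complement of the union. On that complement, $\rho'\le4\rho/3\le2p_i$, and elsewhere $\rho'=0$. Also $h(\rho',\rho)^2=2-2\sqrt{1-\beta}\le60m\gamma^2$, so $h(\rho',P_i)\le9\sqrt m\,\gamma$. Bounding KL by the chi-squared divergence,
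$$\mathrm{KL}(2P_i-\rho'\|P_i)\le\int\frac{(p_i-\rho')^2}{p_i}\le(1+\sqrt2)^2\,h(\rho',P_i)^2\le500m\gamma^2.\qquad\square$$

## Appendix B. Main Results

We first prove the partial coloring lemma. Let $E\subseteq\mathbb R^K$ be a subspace of dimension $k\ge K/4$, and let $W=E\cap[-1,1]^K$. Let $Q_0$ be a probability measure and $f$ an $\mathbb R^K$-valued statistic. For $u\in W$ define
$$F(u)=\ln\mathbb E_{Q_0}e^{u\cdot f},\qquad dQ_u=e^{u\cdot f-F(u)}\,dQ_0.$$
Assume that on $W$ the function $F$ is finite and $\mathbb E_{Q_u}\|f\|_2\le S$, where $S\ge1$.

**Lemma B.1.** *Let $\gamma\in(0,1)$, $\lambda=\lceil\ln(eKS/\gamma)\rceil$ and $r=7000\lambda^{3/2}\gamma\le1$. Suppose that $\{Q_u:u\in W,\ h(Q_u,Q_0)\le r\}$ is covered by at most $e^{k/20}$ Hellinger balls of radius $\gamma$. Then some $u\in W$ satisfies $h(Q_u,Q_0)\le r$ and has at least $k/4$ coordinates equal to $\pm1$.*

*Proof.* Replace $f$ by its orthogonal projection onto $E$, which changes no $Q_u$. All volumes below are taken in $E$. Put $\mu(u)=\mathbb E_{Q_u}f$. Since $W$ is a polytope, the argument of Appendix A shows that $F$, $\mu$ and $Q_u$ are continuous on $W$, and that $F$ has gradient $\mu$.

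Say that $u\in W$ *fits* $x\in E$ if $u$ maximizes $x\cdot u-F(u)$ over $W$. Every $x$ is fitted by some $u$. By convexity, $u$ fits $x$ exactly when $x-\mu(u)$ lies in the normal cone
$$\mathcal N(u)=\{s\in E:\ s\cdot(u'-u)\le0\ \text{ for all }u'\in W\}.$$
We will show that the points $x$ fitted by distributions near $Q_0$ occupy a very large volume. Since $\mu$ is bounded, some normal cone must then have large dimension.

Set
$$m=40\lambda,\qquad\alpha^2=500m\gamma^2,\qquad a=\gamma^2/\sqrt K,\qquad J=15\lambda.$$
Then $\alpha\le142\sqrt\lambda\,\gamma$, so $3\alpha(J+1)\le r\le1$.

*Step 1: refitting is stable.* Let $u\in W$ and $s\in\mathcal N(u)$, and let $\xi\in E$ have $\|\xi\|_2\le a$. Let $\nu\le2Q_u$ be a probability measure with $\mathrm{KL}(\nu\|Q_u)\le\alpha^2$. We claim that
$$u'\text{ fits }\ \mathbb E_\nu f+s+\xi\quad\Longrightarrow\quad h(Q_{u'},Q_u)\le3\alpha.\tag{B.1}$$
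This is an information projection argument in the spirit of [5]. Optimality of $u'$ gives
$$\begin{aligned}\mathrm{KL}(\nu\|Q_{u'})-\mathrm{KL}(\nu\|Q_u)&=F(u')-F(u)-(u'-u)\cdot\mathbb E_\nu f\\&\le(u'-u)\cdot(s+\xi)\ \le\ 2\sqrt K\,a\ \le\ \alpha^2.\end{aligned}$$
Thus $h(\nu,Q_{u'})\le\sqrt2\,\alpha$ and $h(\nu,Q_u)\le\alpha$, which proves (B.1).

For $0\le j\le J$, let $G_j$ be the set of $x\in E$ such that

- $\|x\|_2\le3S(2^{j+1}-1)$, and
- $x$ is fitted by some $u$ with $h(Q_u,Q_0)\le3\alpha(j+1)$.

These sets are compact. Applying (B.1) with $u=0$, $s=0$ and $\nu=Q_0$ shows that $G_0$ contains the ball of radius $a$ about $\mu(0)$. That ball contains a cube of side $2a/\sqrt k$, so
$$\mathrm{vol}(G_0)\ge(2\gamma^2/K)^k.\tag{B.2}$$

*Step 2: volume expands.* Fix $j<J$. For each ball of the cover, consider the points of $G_j$ for which the $u$ in the definition can be chosen with $Q_u$ in that ball. These compact sets cover $G_j$. One of them, call it $G$, has
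$$\mathrm{vol}(G)\ge e^{-k/20}\,\mathrm{vol}(G_j).$$
Call $z\in E$ a *center for $x$* if $\|z\|_2\le3S$ and $2x-z\in G_{j+1}$. This is a closed relation.

We claim that any $m$ points $x_1,\dots,x_m\in G$ share a whole ball of centers of radius $a$. Write $x_i=\mu(u_i)+s_i$ with $s_i\in\mathcal N(u_i)$, where the $Q_{u_i}$ lie in the chosen ball and within $3\alpha(j+1)$ of $Q_0$. Lemma A.1 gives $\rho'$ such that each $\nu_i=2Q_{u_i}-\rho'$ is a probability measure with $\mathrm{KL}(\nu_i\|Q_{u_i})\le\alpha^2$.

Take any $z=\mathbb E_{\rho'}f-\xi$ with $\xi\in E$ and $\|\xi\|_2\le a$. Since $\rho'\le2Q_{u_1}$, we have $\|z\|_2\le2S+a\le3S$. Moreover,
$$2x_i-z=\mathbb E_{\nu_i}f+2s_i+\xi.$$
By (B.1), any $u'$ fitting this point has $h(Q_{u'},Q_0)\le3\alpha(j+2)$. Also $\|2x_i-z\|_2\le3S(2^{j+2}-1)$. So $z$ is a center for every $x_i$, as claimed.

Let $q(z)$ be the fraction of $G$, by volume, for which $z$ is a center. Draw $x_1,\dots,x_m$ independently and uniformly from $G$. By Fubini's theorem, $\int q(z)^m\,dz$ is the expected volume of their set of common centers. It is therefore at least the volume of a ball of radius $a$. Since $q$ vanishes outside a ball of radius $3S$, some $z$ has
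$$q(z)\ge(a/3S)^{k/m}\ge e^{-k/20},$$
where we used $\ln(3S/a)\le2\lambda$. The map $x\mapsto2x-z$ multiplies volume by $2^k$, so
$$\mathrm{vol}(G_{j+1})\ge2^ke^{-k/10}\,\mathrm{vol}(G_j)\ge2^{3k/4}\,\mathrm{vol}(G_j).\tag{B.3}$$

*Step 3: large volume forces many tight coordinates.* Suppose the conclusion of the lemma fails. The cone $\mathcal N(u)$ lies in the span of the projections onto $E$ of the coordinate vectors $e_n$ with $|u_n|=1$. So each $x\in G_J$ lies within distance $S$ of one of at most $2^K\le16^k$ subspaces, each of dimension less than $k/4$.

Also $\|x\|_2\le6S\,2^J$. A subspace of dimension $d<k/4$ therefore accounts for volume at most $(12S\,2^J)^d(2S)^{k-d}$. Summing,
$$\mathrm{vol}(G_J)\le(192S)^k\,2^{Jk/4}.$$
Comparing with (B.2) and (B.3) gives
$$2^{J/2}\le96KS/\gamma^2\le13e^{2\lambda}\le e^{5\lambda}.$$
This is false for $J=15\lambda$. $\square$

We next check that the algorithm stays inside the local family.

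**Lemma B.2.** *Every iterate of Algorithm 1 is a posterior $\varepsilon$-coreset for $v$. In every round, $\pi_{w^{\pm u}}\in\mathcal P_\varepsilon$ for all $u\in\mathcal K$.*

*Proof.* Let $u\in\mathcal K$. The second constraint in (3.1) gives $w^{\pm u}\in\Delta$. The fourth, together with convexity of $A$, gives $A(w^{\pm u})\ge A(w)$. These two increments sum to $F_w(u)\le\eta$, so each lies in $[0,\eta]$. By the third constraint, the move does not change $w\cdot\mathbb E_\pi\ell$.

Each index is pruned at most once, so all the pruning steps together move the weights by at most $2N\tau$ in the $1$-norm. By (A.1) and Assumption 2.1, they change each of $A(w)$ and $w\cdot\mathbb E_\pi\ell$ by at most $\varepsilon^2/4$ in total.

By the identity in (A.2), every iterate or candidate $w'$ therefore satisfies
$$|A(w')-A(v)|\le T\eta+\varepsilon^2/4,\qquad \mathrm{KL}(\pi\|\pi_{w'})\le T\eta+\varepsilon^2/2.$$
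Since $T\eta=\varepsilon^2/8$, both are at most $\varepsilon^2$. $\square$

*Proof of Lemma 3.1.* Let $E$ be the intersection of the given subspace with the four hyperplanes in (3.1). Its dimension is $k\ge K/2-4\ge K/4$.

We apply Lemma B.1 on $\Theta\times\Theta$, with
$$Q_0=\pi_w\otimes\pi_w,\qquad f_n(\theta,\theta')=w_n\big(\ell_n(\theta)-\ell_n(\theta')\big).$$
Then $Q_u=\pi_{w^{+u}}\otimes\pi_{w^{-u}}$ and $F=F_w$. We may take $S=2NB$, and we set $\gamma=2\delta_\varepsilon$. This gives $\lambda\le(5+\ln(1/c))L$, and so
$$r\le14000\,c\,\big(5+\ln(1/c)\big)^{3/2}\,\varepsilon/L.$$
Fix $c$ small enough, in terms of $C_0$ only, that $8r^2\le\eta$. In particular $r\le1/2$.

Suppose $u\in W$ and $h(Q_u,Q_0)\le r$. Both marginals of $Q_u$ are within $r$ of $\pi_w$, so
$$e^{-F_w(u)/2}=1-\tfrac12h(\pi_{w^{+u}},\pi_{w^{-u}})^2\ge1-2r^2.$$
Hence $F_w(u)\le8r^2\le\eta$, which means $u\in\mathcal K$. By Lemma B.2, both marginals belong to $\mathcal P_\varepsilon$.

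Squared Hellinger distance is subadditive over products. These measures $Q_u$ are therefore covered by $e^{2H_\varepsilon(\delta_\varepsilon)}\le e^{k/20}$ balls of radius $\gamma$. Lemma B.1 now gives $u\in W$ with $h(Q_u,Q_0)\le r$ and at least $k/4\ge K/16$ coordinates equal to $\pm1$. We have just shown that such a $u$ lies in $\mathcal K$. $\square$

We use the following standard result, known as the $M^*$ bound.

**Theorem B.3** ([16, Theorem 9.4.2]). *Let $\mathcal K\subset\mathbb R^K$ be bounded, and let $E'$ be the kernel of a $p\times K$ standard Gaussian matrix. For a standard Gaussian vector $g$ and a universal constant $C'$,*
$$\mathbb E\,\mathrm{diam}(\mathcal K\cap E')\le C'p^{-1/2}\,\mathbb E\sup_{u\in\mathcal K}g\cdot u.$$

*Proof of Theorem 3.2.* Accuracy is Lemma B.2. Put $M=C(1+H_\varepsilon(\delta_\varepsilon))$ with $C$ large, and consider a round with $K>M$.

Take $p=\lfloor K/2\rfloor$. Since $0\in\mathcal K$, Lemma 3.1 gives $\mathrm{diam}(\mathcal K\cap E')\ge\sqrt K/4$. Theorem B.3 then gives
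$$\mathbb E\max_{u\in\mathcal K}g\cdot u\ge c_1K.$$
The maximum is a $\sqrt K$-Lipschitz function of $g$, so its variance is at most $K$. For $C$ large, Chebyshev's inequality shows that it is at least $c_1K/2$ with probability at least $3/4$. Also $\|g\|_2\le2\sqrt K$ with probability at least $3/4$. So with probability at least $1/2$, the chosen $u$ has $\|u\|_2^2\ge c_2K$, where $c_2=c_1^2/16$.

Define the potential
$$\Phi(w)=\sum_{n:\,w_n>0}\big(2+\ln(w_n/\tau)\big).$$
After pruning, all positive weights lie in $[\tau,N]$, so $2K\le\Phi\le3LK$. We claim that a round lowers $\Phi$ by at least $\|u\|_2^2/4$. There are three contributions.

- A surviving index changes its term by $\ln(1+u_n)\le u_n-u_n^2/4$.
- A removed index changes its term by at most $-2\le u_n-u_n^2/4-3/4$.
- The largest weight is at least $1$, so reassigning the pruned mass adds at most $\tau\le3/4$ per removed index.

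Summing these and using $\sum_nu_n=0$ proves the claim.

Let $\Phi_t$ and $K_t$ be the potential and support size after $t$ rounds. Supports only shrink, so with $c_3=c_2/24$,
$$\mathbb E\big[\Phi_{t+1}\mathbf 1\{K_{t+1}>M\}\big]\le(1-c_3/L)\,\mathbb E\big[\Phi_t\mathbf 1\{K_t>M\}\big].$$
Initially $\Phi_0\le3LN\le e^{2L}$. Take $C_0=3/c_3$, which does not depend on $c$. Then $\Pr(K_T>M)\le e^{-L}\le\varepsilon/(3N)$. $\square$

*Proof of Remark 3.3.* Suppose the expectations in (3.1) are known only to within $\eta/N$. Suppose also that the chosen $u$ only satisfies $F_w(u)\le2\eta$ and has objective value at least the optimum minus $1$.

Each move then changes $A(w)$ by an amount in $[-\eta,3\eta]$ and changes $w\cdot\mathbb E_\pi\ell$ by at most $\eta$. Since $4T\eta=\varepsilon^2/2$, Lemma B.2 still holds. The remaining arguments change only in their constants.

Such a $u$ is obtained by minimizing
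$$-g\cdot u+\eta^{-1}(\|g\|_1+1)\,\big(F_w(u)-\eta\big)_+$$
to additive error $1$, over the cube intersected with the hyperplanes (3.1). This function is convex, and by (A.1) its Lipschitz constant is polynomial in $N$, $B$, $1/\varepsilon$ and $\|g\|_1$. Rounds with $\|g\|_2>2\sqrt K$ can be skipped. Projected subgradient descent with inverse-polynomial oracle error therefore needs only polynomially many steps. $\square$

## Appendix C. Lower Bounds

*Proof of Theorem 3.4.* The upper bound follows from Theorem 3.2 and $H_\varepsilon\le H$.

For the lower bound, let $M=M^*(\varepsilon)$. Each $\pi_v$ is within Hellinger distance $\varepsilon$ of some $\pi_w$ with at most $M$ nonzero weights. Put $G=\lceil2N^2B/\varepsilon^2\rceil$. Round the nonzero weights up or down to multiples of $N/G$, preserving their sum.

The rounding moves $w$ by at most $\varepsilon^2/(2B)$ in the $1$-norm. By (A.2), it moves the posterior by at most $\varepsilon$ in Hellinger distance. There are at most $(N(G+1))^M\le e^{3LM}$ rounded vectors, so $H(2\varepsilon)\le3LM$. $\square$

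*Proof of Corollary 3.5.* Take any finite collection of posteriors $\pi_w$ with pairwise distances greater than $\delta_\varepsilon$. By averaging, some fixed value of the randomness makes the summary succeed on at least half of them. These must receive distinct messages, so the collection has at most $2^{b+1}$ members.

A maximal such collection is a $\delta_\varepsilon$-cover. Hence $H(\delta_\varepsilon)\le b+1$, and Theorem 3.2 applies. $\square$

*Proof of Proposition 3.6.* Let $\Theta=\{0,\dots,N\}$, with
$$\pi_0(j)\propto e^{3Nj},\qquad \ell_n(j)=-3N(N+1)\,\mathbf 1\{j=n\}.$$
For an integer weighting, let $j$ be the largest index with $w_j=0$, or let $j=0$ if there is none. Every other state has at most $e^{-3N}$ times the posterior mass of $j$. So the squared Hellinger distance to the point mass at $j$ is at most $2Ne^{-3N}\le e^{-2N}$.

The unweighted posterior gives state $0$ mass at least $1-Ne^{-3N}$. Any weighting with a zero entry gives it mass at most $e^{-3N}$. The difference is at least $1-(N+1)e^{-3N}\ge0.9$. $\square$

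## Appendix D. Entropy Upper Bounds

In each case we bound the entropy and apply Theorem 3.2.

*Proof of Corollary 3.7.* We may assume $m\le N$. Absorb the labels into the covariates. Round every synthetic weight and coordinate toward zero to a multiple of $s=\delta_\varepsilon/(6\Lambda^2R\sqrt D)$. Uniformly on $\mathbb B_R$, the synthetic log-likelihood changes by at most
$$\Lambda R\sqrt D\,s+ms(1+\Lambda R)\le\delta_\varepsilon/2.$$
By Hoeffding's lemma, a uniform change of at most $t$ in the log-likelihood gives KL divergence at most $t^2/2$. So the rounded synthetic posteriors form a $\delta_\varepsilon$-cover.

There are at most $(2\Lambda/s+1)^{m(D+1)}$ of them. Since we may take $B=1+\Lambda R$, the logarithm of this number is $O(mD\ln(3\Lambda RD/\varepsilon))$. $\square$

*Proof of Corollary 3.8.* The approximating Gaussians lie within $2\varepsilon$ of $\pi$, hence within $4\varepsilon\le1$ of each other. For two such Gaussians, $h^2$ is comparable to the negative logarithm of their affinity, which equals
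$$\tfrac18(\mu_1-\mu_2)^\top\Big(\tfrac{\Sigma_1+\Sigma_2}2\Big)^{-1}(\mu_1-\mu_2)+\tfrac12\sum_i\ln\frac{1+\kappa_i}{2\sqrt{\kappa_i}}.$$
Here the $\kappa_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The affinity is at least $1/2$, which forces $\kappa_i\in[1/64,64]$.

Choose affine coordinates in which one of the Gaussians is standard. Then $h^2$ is comparable, with universal constants, to $\|\mu_1-\mu_2\|_2^2+\|\Sigma_1-\Sigma_2\|_F^2$. The parameters lie in a Euclidean ball of radius $O(\varepsilon)$ in dimension $D(D+3)/2$. The volumetric covering bound gives
$$H_\varepsilon(\delta_\varepsilon)=O\big(D^2\ln(\varepsilon/\delta_\varepsilon)\big)=O(D^2\ln L).\qquad\square$$

*Proof of Corollary 3.9.* Constants in this proof may depend on $D$. Each $\pi_w$ is a mixture of at most $2^D$ components, one for each coordinate subspace. Each component of positive dimension has density proportional to $e^{-U(\theta)-\|\theta\|_2^2/2}$, where $U$ is convex, $\|\nabla U\|_2\le N\Lambda$ and $\nabla^2U\preceq N\Lambda^2I$.

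Integration by parts bounds the norm of a component's mean by $N\Lambda$. The Cramér–Rao and Brascamp–Lieb inequalities place its covariance between $(1+N\Lambda^2)^{-1}I$ and $I$. Thus Assumption 2.1 holds with $B=1+\Lambda(N\Lambda+\sqrt D)$.

Rounding the mean and covariance gives a list of $e^{O(L)}$ affine maps. One of them sends the component to a log-concave density $p$ whose mean has norm at most $1$ and whose covariance has eigenvalues in $[1/2,3/2]$. Such densities share an envelope $C_De^{-c_D\|x\|_2}$ (see [10]). Since $p$ is unimodal on lines, $\int|\partial_ip|=2\int\max_{x_i}p=O(1)$.

Truncate $p$ to a cube of side $O(\ln(2/\delta))$, average it over cells whose side is a small multiple of $\delta^2$, round the cell masses, and normalize. This approximates $p$ within $\delta^2/2$ in $L^1$ and needs $O(\delta^{-2D}\ln^{D+1}(2/\delta))$ bits.

Round the mixture weights as well. Squared Hellinger distance is at most $L^1$ distance, so $H(\delta)=O(L+\delta^{-2D-1})$. Taking $\delta=\delta_\varepsilon$ completes the proof. $\square$
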